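# Commitment Without Types: Online Learning Against Arbitrary Boundedly Rational Attackers

Claude

*Autonomous unpublished manuscript*

**Abstract.** No-regret algorithms for Stackelberg security games typically start from a short list of attacker types with known payoffs. Against perfectly rational attackers, some such restriction is unavoidable. We show that against boundedly rational attackers the list can be dropped. An adaptive adversary may send a new quantal response attacker in every round, with payoffs that are never revealed, while the defender learns only whether one target of her choice was attacked. She can still compete with the best commitment in hindsight, with regret $O(nT^{1-\gamma})$ for $n$ targets and $T$ rounds. The exponent $\gamma>0$ does not depend on the number of targets, the number of types, or the scheduling constraints. We also prove a lower bound that determines the best $\gamma$ up to a constant factor whenever the deterrent effect of coverage is bounded.

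## 1. INTRODUCTION

In a *Stackelberg security game*, a *defender* randomizes the placement of her resources over a set of targets, and an *attacker* picks a target after learning how well each one is protected. The right randomization depends on what the attacker wants, which the defender rarely knows.

Balcan, Blum, Haghtalab and Procaccia [2015] proposed to treat this as a problem of online learning. Attackers arrive in an adversarial order, and the defender competes with the best fixed commitment, evaluated against the attacks *that commitment would have provoked*. When the attackers come from $k$ known types and only the attacked target is observed, they obtain regret $O(T^{2/3}nk\log^{1/3}(nk))$.

This removes uncertainty about who will attack next, but the defender must still write down every possible attacker. Balcan et al. ask whether she can do without this knowledge. They show that she cannot, since unrestricted types force linear regret. Their proof uses attackers who react to exponentially small changes in coverage, and their paper closes by asking whether no-regret learning can also accommodate bounded rationality and limited surveillance.

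We take up the two questions together. Bounded rationality turns out to reverse the answer to the first, even under the weakest feedback that Balcan et al. consider.

### 1.1. Model and Conceptual Contributions

Our main example is the *quantal response* attacker [McKelvey and Palfrey 1995]. He attacks each target with probability proportional to $e^{\lambda U}$, where $U$ is his expected utility there. The adversary chooses the payoffs of each attacker freely, after seeing all earlier play. The goal is to

> *... obtain regret $\mathrm{poly}(n)\cdot T^{1-\gamma}$, with $\gamma$ independent of $n$, without knowing the attackers' payoffs and without limiting their number.*

Smoothness of the responses does not give this by itself. Treating the payoff as a Lipschitz function of $n$ coverage probabilities costs a number of rounds exponential in $n$. Approximating it to accuracy $\epsilon$ by a polynomial leaves $n^{\Theta(\log(1/\epsilon))}$ coefficients to learn.

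Our main observation is that *a population of attackers cannot hide a good commitment*. Suppose the defender can predict the response to every strategy fixed in advance. We show that she can then predict the responses to all strategies simultaneously, including one tailored to the unknown population. This fails for general smooth functions. It holds here because a population is a *nonnegative* mixture of individuals.

### 1.2. Overview of Our Results

We describe attackers by two numbers (Section 2). The parameter $\kappa$ bounds how much more weight an individual can put on a target than a reference distribution does. The parameter $s$ bounds the total weight that coverage can remove. Let

$$\varphi=\varphi(\kappa,s)=\min\left\{1,\ \frac{\ln(1+1/(2s))}{\ln\kappa}\right\}.$$

Our main result (Theorem 5.1) is an algorithm with regret $O(\kappa nT^{1-c\varphi})$, where $c>0$ is an absolute constant. It faces an adaptive adversary and observes one bit per round. For quantal response attackers with any fixed bound on $\lambda$, average regret $\epsilon$ is therefore reached after $\mathrm{poly}(n)+\mathrm{poly}(1/\epsilon)$ rounds. The same holds if each attacker estimates the coverage of each target from a few independent inspections.

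Section 6 shows that the exponent has the right form. For $s\le1$, the best exponent of $T$ compatible with polynomial dependence on $n$ is $1-\Theta(\varphi)$. For any fixed $s$, it is $1-\Theta(1/\log\kappa)$ as $\kappa$ grows.

Like those of Balcan et al., these results concern information and not running time. We have not optimized $c$, and our value is very small.

### 1.3. Related work

Three lines of work are closest to ours.

(1) *Known types.* Bernasconi et al. [2023] improve the partial information rate of Balcan et al. to $\tilde O(\sqrt T)$ by a reduction to linear bandits. The types must be known, and the bound is polynomial in their number.

(2) *Unknown payoffs.* Bollini et al. [2026] study general Stackelberg games with random best-responding followers of unknown payoffs. They obtain $\tilde O(\sqrt T)$ regret when the type is revealed, and a lower bound exponential in the bit complexity when only the action is. Sessa et al. [2020] learn an unknown response function by kernel methods, also observing the type. Sinha et al. [2016] and Haghtalab et al. [2016] learn one fixed model of a boundedly rational attacker.

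(3) *No attacker model.* Xu et al. [2016] assume nothing about attackers, but measure regret against the realized sequence of attacks. That benchmark ignores how attackers would have reacted to another commitment.

To our knowledge, no earlier result gives a polynomial bound for the Stackelberg benchmark when types are unknown, unobserved and unlimited in number.

We borrow several ideas. Section 5.2 is an instance of *exploration by optimization* [Lattimore and Szepesvári 2020], in the form developed by Foster et al. [2022]. Lemma 5.6 adapts the iterated projection of moment tensors due to Liu and Li [2022] and extended by Diakonikolas and Kane [2024]. Their bounds depend on the number of mixture components, which we replace by a bound on the trace. The expansion in Section 5.4 is of sparse-grid type [Smolyak 1963]. The lower bound uses the orthogonality argument of statistical query theory [Blum et al. 1994].

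## 2. PRELIMINARIES

The game has the following components.

- A *time horizon* $T\ge2$ and a set of *targets* $N=\{1,\dots,n\}$, where $n\ge2$.
- A set $\mathcal P\subseteq[0,1]^n$ of feasible *coverage vectors*, determined by the defender's resources and schedules. We make the standard assumption that a subset of a schedule is a schedule. Thus $\mathcal P$ is *downward closed*: if $p\in\mathcal P$ and $0\le x\le p$, then $x\in\mathcal P$. We use no other property of $\mathcal P$.
- Known *defender utilities* $U_d(i,p)=u_d^c(i)p_i+u_d^u(i)(1-p_i)$ for an attack on $i$, where $u_d^c(i),u_d^u(i)\in[-1,1]$.
- *Attackers.* An attacker $\alpha$ consists of independent, possibly random, nonincreasing functions $w_1,\dots,w_n:[0,1]\to[0,\infty)$. His attack probabilities and the defender's payoff are

$$\pi_\alpha(i\mid p)=\mathbb E\left[\frac{w_i(p_i)}{\sum_l w_l(p_l)}\right],\qquad U(\alpha,p)=\sum_i\pi_\alpha(i\mid p)\,U_d(i,p).$$

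*Definition 2.1.* Let $a$ be a probability vector on $N$, let $\kappa\ge2$, and let $s>0$. An attacker is *$(\kappa,s)$-smooth with respect to $a$* if:

- **(S1)** almost surely, $\sum_l w_l(1)\ge1$ and $w_l(0)\le\kappa a_l$ for all $l$;
- **(S2)** each function $\mathbb E\,w_l$ is $\kappa a_l$-Lipschitz;
- **(S3)** $\sum_l\mathbb E[w_l(0)-w_l(p_l)]\le s$ for all $p\in\mathcal P$.

Here are three examples, all with $a$ uniform.

*Quantal response.* Take any payoffs $-1\le u^c_\alpha(l)\le u^u_\alpha(l)\le1$ and any precision $\lambda'\in[0,\lambda]$. Set
$$w_l(x)=\tfrac1n\exp\big(\lambda'[1+u^c_\alpha(l)x+u^u_\alpha(l)(1-x)]\big).$$
This attacker is smooth with $\kappa=2e^{3\lambda}$ and $s=\kappa r/n$, where $r$ is the largest number of targets that can be covered at once. Hence $\varphi=\Omega(e^{-4\lambda})$ in every game, and $\varphi\ge1/2$ if $r\le n/\kappa^2$.

*Subjective utilities* [Nguyen et al. 2013]. Let $w_l(x)$ be proportional to $e^{c_l-b_lx}$, where $|c_l|\le\lambda$ and $0\le b_l\le B$. Scale so that $\sum_l w_l(1)=1$. Then $\kappa=2e^{2\lambda+2B}$ and $s=e^B-1$ suffice.

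*Limited surveillance.* In either example, let the attacker inspect each target separately, any finite positive number of times, and use the observed frequency of coverage in place of $x$. With $m$ inspections, this frequency is the fraction of $m$ independent uniform variables that fall below $x$. It is nondecreasing in $x$ and has mean $x$, so the same $\kappa$ and $s$ suffice.

## 3. PROBLEM FORMULATION

The defender knows $a$, $\kappa$ and $s$. In round $t$ the adversary chooses a smooth attacker $\alpha_t$. He may use all previous rounds, but not the defender's current random choice. The defender commits to $p_t\in\mathcal P$, and a target is attacked according to $\pi_{\alpha_t}(\cdot\mid p_t)$. Her *regret* is

$$R_T=\mathbb E\left[\sup_{p\in\mathcal P}\sum_{t=1}^T U(\alpha_t,p)-\sum_{t=1}^T U(\alpha_t,p_t)\right].$$

Under *full information* she observes $\alpha_t$. Under *partial information* she observes the attacked target. Under *extremely partial information* she selects one target along with $p_t$ and observes whether it was attacked. Our upper bound uses only the last kind of feedback. Our lower bound holds even with partial information.

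### 3.1. Methodology

We pass from adversarial attackers to random ones by the following case of the minimax theorem of Fan [1953].

**PROPOSITION 1.** *Let $A$ be a compact convex subset of a Euclidean space and let $B$ be a convex set. If $f:A\times B\to\mathbb R$ is continuous and convex in its first argument and affine in its second, then $\min_A\sup_B f=\sup_B\min_A f$.*

A *population* is a finitely supported distribution $\nu$ over smooth attackers, and $\pi_\nu$ is the average of $\pi_\alpha$ under $\nu$. A *random population* takes finitely many such values. It represents the defender's uncertainty about whom she faces.

For a random quantity $Y$, write $Y^\circ=Y-\mathbb EY$. For real $Y$, let $\mathrm{sd}(Y)$ be its standard deviation. Note that $\mathrm{sd}$ is a seminorm.

## 4. CHARACTERISTICS OF THE OFFLINE OPTIMUM

The best commitment is nearly attained on a grid. Let

$$J=\lceil\log_2T\rceil,\qquad G=\{0,2^{-J},\dots,1-2^{-J}\},\qquad\mathcal E=\mathcal P\cap G^n.$$

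Then $\ln|\mathcal E|\le nJ$. For $x\in G$, let $[x]_k$ be $x$ rounded down to a multiple of $2^{-k}$. Thus $[x]_0=0$ and $[x]_J=x$.

**LEMMA 4.1.** *For each $p\in\mathcal P$ there is $x\in\mathcal E$ such that $|U(\alpha,p)-U(\alpha,x)|\le3\kappa/T$ for every smooth attacker $\alpha$.*

PROOF. Round each coordinate of $p$ down to $G$. It moves by at most $1/T$, so by (S2) the weight vector moves by at most $\kappa/T$ in expected $\ell_1$ distance. Normalizing nonnegative vectors whose sums are at least $1$ at most doubles their $\ell_1$ distance. Finally, each $U_d(i,\cdot)$ changes by at most $2/T\le\kappa/T$. □

With full information, exponential weights over $\mathcal E$ now gives regret $O(\sqrt{Tn\log T}+\kappa)$. The difficulty lies in not seeing the attackers.

## 5. UPPER BOUNDS – PARTIAL INFORMATION

**THEOREM 5.1.** *Let $\gamma=10^{-5}\varphi(\kappa,s)$. There is an algorithm using extremely partial information that, against every adaptive sequence of $(\kappa,s)$-smooth attackers, satisfies*

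$$R_T=O\left(\kappa T\left(\frac{n^{13}}T\right)^{\gamma}\right)\le O(\kappa nT^{1-\gamma}).$$

*The hidden constants are absolute.*

### 5.1. Overview of the Approach

The proof is organized around one property.

*Definition 5.2.* The game is *$(\delta,\epsilon)$-detectable* if every random population $\nu$ with

$$\mathrm{sd}\big(\pi_\nu(i\mid x)\big)\le\delta\quad\text{for all }i\in N,\ x\in\mathcal E\tag{1}$$

satisfies $\mathbb E\max_{x\in\mathcal E}\sum_i|\pi_\nu(i\mid x)^\circ|\le\epsilon$.

In a detectable game, either some experiment is informative or the defender already knows what to play. Section 5.2 turns this alternative into a regret bound.

The main task is to prove detectability with $1/\delta$ polynomial in $n$ and $1/\epsilon$, although $\mathcal E$ is exponentially large. We express attack probabilities through the moment tensors of a nonnegative measure. Feasible experiments measure these tensors in rank-one directions. Nonnegativity confines the tensors, up to a small error, to subspaces of low dimension, so those measurements suffice. Section 5.3 proves this last step, and Section 5.4 applies it to the game.

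### 5.2. Detectability to Regret

**LEMMA 5.3.** *In a $(\delta,\epsilon)$-detectable game, Algorithm 1 has regret at most $\epsilon T+16\delta^{-2}\ln|\mathcal E|+3\kappa$.*

PROOF. A *probe* $z=(x,i)\in\mathcal E\times N$ plays $x$ and returns the bit $y$ indicating an attack on $i$. Let $\mu$ be a distribution on $\mathcal E$ with full support. A *plan for $\mu$* consists of a distribution $\Pi$ over probes and functions $m_{z,y}:\mathcal E\to[1/2,\infty)$ with $\sum_p\mu(p)m_{z,y}(p)\le1$. Define

$$r(p,\alpha)=U(\alpha,p)-\mathbb E_{(x,i)\sim\Pi}U(\alpha,x),\qquad c(p,\alpha)=\mathbb E_{z\sim\Pi,\,y}\left[\frac1{m_{z,y}(p)}\right]-1,$$

where $y$ is generated by $\alpha$. We claim that some plan satisfies

$$r(p,\alpha)+8\delta^{-2}c(p,\alpha)\le\epsilon\quad\text{for all }p\in\mathcal E\text{ and all smooth }\alpha.\tag{2}$$

In the variables $\Pi(z)$ and $\tilde m=\Pi(z)m_{z,y}(p)$, the plans form a compact convex set. The left side of (2) is continuous and convex there, since its only nonlinear terms are nonnegative multiples of $\Pi(z)^2/\tilde m$, taken to be $0$ when $\Pi(z)=0$. By Proposition 1, it suffices to satisfy (2) in expectation for each finitely supported distribution of $(p,\alpha)$. Fix one, and let $\nu$ be the conditional law of $\alpha$ given $p$.

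If (1) holds, play the $x$ that maximizes $\mathbb E\,U(\alpha,x)$ and set $m\equiv1$. Then $c=0$, and $\mathbb Er\le\mathbb E\max_{x}\sum_i|\pi_\nu(i\mid x)^\circ|\le\epsilon$.

Otherwise, use a probe for which $\theta=\pi_\nu(i\mid x)$ has variance above $\delta^2$, and let $\bar\theta=\mathbb E\theta$. Let $\eta_y$ be the law of $p$ given $y$, and put $m_{z,y}=(1+\sqrt{\eta_y/\mu})/2$. This is a plan by Cauchy–Schwarz. On the support of $\eta_y$, convexity gives $1/m_{z,y}\le(1+\sqrt{\mu/\eta_y})/2$. Hence $\mathbb Ec\le-\frac14\mathbb E\|\sqrt{\eta_y}-\sqrt\mu\|^2$. The mean squared distance to a fixed vector is at least the variance, so by Bayes' rule

$$\mathbb E\|\sqrt{\eta_y}-\sqrt\mu\|^2\ge\bar\theta(1-\bar\theta)\|\sqrt{\eta_1}-\sqrt{\eta_0}\|^2=\mathbb E\left(\sqrt{\theta(1-\bar\theta)}-\sqrt{(1-\theta)\bar\theta}\right)^2\ge\mathrm{Var}(\theta).$$

The last step holds because the two square roots sum to at most $1$ and their squares differ by $\theta-\bar\theta$. Thus $\mathbb Ec\le-\delta^2/4$. Since $r\le2$, the claim follows.

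> **ALGORITHM 1.** Let $\mu_1$ be uniform on $\mathcal E$. For $t=1,\dots,T$:
>
> (1) Choose a plan for $\mu_t$ that satisfies Equation (2).
>
> (2) Draw a probe $z$ from the plan, observe $y$, and set $m_t=m_{z,y}$.
>
> (3) Let $\mu_{t+1}$ be proportional to $\mu_tm_t$.

The normalizing factor in the last step is at most $1$, so $\prod_tm_t(p)\le|\mathcal E|$ for every $p$. Let $c_t(p)$ be $c(p,\alpha_t)$ under the plan of round $t$. Given the past and $\alpha_t$, the mean of $1/m_t(p)$ is $1+c_t(p)\le e^{c_t(p)}$. Therefore $W(p)=\prod_t e^{-c_t(p)}/m_t(p)$ has mean at most $1$. By Jensen's inequality,

$$\mathbb E\max_p\Big(-\sum_tc_t(p)\Big)\le\ln\Big(|\mathcal E|\sum_p\mathbb EW(p)\Big)\le2\ln|\mathcal E|.$$

Sum (2) over the rounds, maximize over $p$, take expectations, and apply Lemma 4.1. □

### 5.3. Moments of a Random Measure

We will establish the following statement.

**THEOREM 5.4.** *Suppose that $a_l\ge1/(2n)$ for all $l$, and let $L\ge4\ln(nJ)$. Then the game is $(\delta,\epsilon)$-detectable with $\delta=e^{-L}/(2n)$ and $\epsilon=11\kappa e^{-\varphi L/14000}$.*

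Its proof needs two lemmas that do not involve the game. The first is a standard interpolation bound.

**LEMMA 5.5.** *Let $H(u)=\sum_{r=0}^RH_ru^r$ have coefficients in a seminormed space. If $\|H(u)\|\le\eta$ for all $u\in[0,1]$, then $\sum_r\|H_r\|\le(4e)^R\eta$.*

PROOF. The case $R=0$ is immediate. Otherwise, interpolate at the points $k/R$. The $k$th Lagrange polynomial is $\prod_{m\ne k}(Ru-m)/(k-m)$. The absolute values of its coefficients sum to at most $(2R)^R/(k!(R-k)!)$. Summing over $k$ gives $(4R)^R/R!\le(4e)^R$. □

The second lemma is where nonnegativity is used. Its bound has no factor $d^q$.

**LEMMA 5.6.** *Let $V$ be a finite subset of the unit ball of $\mathbb R^d$, and let $\omega$ be a random nonnegative measure on $V$ of mass at most $1$. Put $M_r=\int v^{\otimes r}d\omega$. Suppose that $\eta>0$ and $\mathrm{sd}(\langle M_r,u^{\otimes r}\rangle)\le\eta$ for all $u\in V$ and $0\le r\le2q$. Then*

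$$\mathbb E\|M_q^\circ\|^2\le3(q+1)(d\eta)^{1/3}.$$

PROOF. Let $\theta=(d\eta)^{1/3}$. Since $\|M_q\|\le1$, we may assume $\theta\le1$. Set $D=\lceil1/\theta\rceil\le2/\theta$.

Let $\Sigma$ be the covariance matrix of $M_r$, and let $Y$ be an independent copy of $M_r^\circ$. Then $Y$ is a combination of the tensors $u^{\otimes r}$ with total absolute weight at most $2$. Hence $\|\Sigma\|_F^2=\mathbb E\langle M_r^\circ,Y\rangle^2\le4\eta^2$. For every deterministic orthogonal projection $P$ and every $r\le2q$, it follows that

$$\mathbb E\|PM_r^\circ\|^2=\mathrm{tr}(P\Sigma)\le2\eta\sqrt{\mathrm{rank}\,P}.\tag{3}$$

View $M_{2r}$ as the quadratic form $z\mapsto\int\langle z,v^{\otimes r}\rangle^2d\omega$. It is positive semidefinite and has trace at most $1$. For a subspace $W$, let $\ell_r(W)$ be its maximum over the unit ball of $W$. We have

$$\ell_r(W\oplus W')\le\ell_r(W)+\ell_r(W')\ \text{ if }W\perp W',\qquad\ell_r(W\otimes\mathbb R^d)\le\ell_{r-1}(W).\tag{4}$$

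The first inequality follows from the triangle inequality for the square root of the form, followed by Cauchy–Schwarz. For the second, write $z=\sum_bz_b\otimes e_b$ and use $\langle z,v^{\otimes r}\rangle^2\le\sum_b\langle z_b,v^{\otimes(r-1)}\rangle^2$.

We construct deterministic subspaces $K_r\subseteq(\mathbb R^d)^{\otimes r}$ of dimension at most $D$, starting from $K_0=\mathbb R$. Given $K_{r-1}$, let $W=K_{r-1}\otimes\mathbb R^d$. Let $K_r$ be spanned by the top $D$ eigenvectors of the form $\mathbb EM_{2r}$ restricted to $W$. If $\dim W\le D$, take $K_r=W$.

Let $W'$ be the orthogonal complement of $K_r$ within $W$. By the trace bound, $\mathbb EM_{2r}$ is at most $1/D$ on the unit ball of $W'$. Apply (3) to the projection onto $W\otimes W$, whose rank is at most $(Dd)^2$. This gives

$$\mathbb E\,\ell_r(W')\le1/D+\sqrt{2\eta Dd}\le3\theta.$$

Since $K_r^\perp=W'\oplus(K_{r-1}^\perp\otimes\mathbb R^d)$, induction and (4) yield $\mathbb E\,\ell_q(K_q^\perp)\le3q\theta$.

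Cauchy–Schwarz gives $\langle z,M_q\rangle^2\le\int\langle z,v^{\otimes q}\rangle^2d\omega$. So the component of $M_q$ in $K_q^\perp$ has mean squared norm at most $3q\theta$, and centering cannot increase this. By (3), the component of $M_q^\circ$ in $K_q$ contributes at most $2\eta\sqrt D\le3\theta$. □

### 5.4. Establishing Detectability

Assume the hypotheses of Theorem 5.4, and let $\nu$ satisfy (1). Fix a target $i$ and a value $\xi$ that the $i$th coordinate takes on $\mathcal E$. Let $N'=N\setminus\{i\}$ and $X=\{x\in G^{N'}:(\xi,x)\in\mathcal E\}$. The set $X$ is downward closed within the grid.

Regard $\nu$ as a distribution over $w$, obtained by drawing an attacker and then his weights. Write $I[f]=\int\int_0^Lf(w,\tau)\,d\tau\,d\nu(w)$, which is random through $\nu$. Define

$$\rho=\frac{w_i(\xi)}{\kappa a_i}\exp\Big(-\tau\Big[w_i(\xi)+\sum_{l\in N'}w_l(0)\Big]\Big),\qquad g_l(x)=e^{\tau[w_l(0)-w_l(x)]}-1,$$

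$$F(x)=I\Big[\rho\prod_{l\in N'}\big(1+g_l(x_l)\big)\Big].$$

The integrand equals $\frac{w_i(\xi)}{\kappa a_i}e^{-\tau Z}$, where $Z\ge1$ is the total weight at $(\xi,x)$. It is therefore at most $e^{-\tau}$, and $F\le1$. Since $1/Z=\int_0^\infty e^{-\tau Z}d\tau$,

$$0\le\frac{\pi_\nu(i\mid\xi,x)}{\kappa a_i}-F(x)\le e^{-L},\qquad\text{so}\qquad\mathrm{sd}(F(x))\le\frac\delta{\kappa a_i}+\frac{e^{-L}}2\le e^{-L}.\tag{5}$$

We expand $F$ along the binary digits of $x$. For $1\le k\le J$, let $\Delta_{l,k}=g_l([x_l]_k)-g_l([x_l]_{k-1})\ge0$. These increments sum to $g_l(x_l)$. For $j\in\{0,\dots,J\}^{N'}$, let $S(j)$ be its support, and put

$$q(j)=|S(j)|,\qquad|j|=\sum_lj_l,\qquad A_j=\prod_{l\in S(j)}a_l,\qquad F_j(x)=I\Big[\rho\prod_{l\in S(j)}\Delta_{l,j_l}\Big].$$

Then $F=\sum_jF_j$. We will truncate this sum at degree $Q=\lfloor L/(7000\ln\kappa)\rfloor$. Note that $2Q\le L/2100$.

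**LEMMA 5.7.** *For every $x\in X$ and every value of $\nu$,*

$$0\le F_j(x)\le2^{-|j|}\,q(j)!\,\kappa^{q(j)}A_j\qquad\text{and}\qquad\sum_{q(j)>Q}F_j(x)\le2e^{-\varphi L/7000}.$$

PROOF. By linearity it suffices to consider one attacker, whose weights are independent. Let $x^+=[x_l]_{j_l}$ and $x^-=[x_l]_{j_l-1}$. Then

$$e^{-\tau w_l(0)}\Delta_{l,j_l}\le e^{-\tau w_l(x^+)}\,\tau\,[w_l(x^-)-w_l(x^+)].$$

By (S2), the bracket has mean at most $\kappa a_l2^{-j_l}$. Multiply these inequalities over $S(j)$. By (S1), all the exponential factors in the integrand combine to at most $e^{-\tau}$. Independence and $\int_0^\infty\tau^qe^{-\tau}d\tau=q!$ give the first bound.

For the second, let $\eta=1/(2s)$. Since $g_l/(1+g_l)\le\tau[w_l(0)-w_l(x_l)]$,

$$1+(1+\eta)g_l\le(1+g_l)\big(1+\eta\tau[w_l(0)-w_l(x_l)]\big).$$

Independence and (S3) now give $\sum_j(1+\eta)^{q(j)}F_j(x)\le\int_0^\infty e^{-\tau}e^{\eta s\tau}d\tau=2$. Finally, $(Q+1)\ln(1+\eta)\ge\varphi L/7000$. □

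The next lemma controls the terms of low degree at a strategy independent of $\nu$. Its proof uses only experiments that lower the coverage of that strategy, which is why arbitrary schedules can be allowed.

**LEMMA 5.8.** *Let $x'\in X$ be random and independent of $\nu$. Put $\sigma_j=(\mathbb E\,F_j^\circ(x')^2)^{1/2}$ and $\Lambda=2\sqrt{Q+1}\,e^{-L/24}$. For every $q\le Q$,*

$$\sum_{q(j)=q}2^{-|j|/4}\sigma_j\le\frac{(16\kappa L)^q}{q!}\Lambda.$$

PROOF. Call $l\in N'$ *heavy* if $\kappa La_l>1$, and *light* otherwise. At most $\kappa L$ targets are heavy. Fix $x\in X$ and grid values $z_l\le x_l$ for the heavy targets. Let $\rho_z=\rho\prod_{l\text{ heavy}}(1+g_l(z_l))$.

*Step 1: constructing a measure.* For light $l$, put $\beta_l=2\kappa La_l$. Then $g_l\le e^{\kappa La_l}-1\le\beta_l$. Given $(w,\tau)$, we can therefore draw independent labels $y_l\in\{0,\dots,J\}$ for the light targets with

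$$\Pr[y_l=k]=\Delta_{l,k}/\beta_l\qquad(k\ge1).$$

Define $v\in\mathbb R^{nJ}$ by $v_{l,k}=\sqrt{a_l}\,\mathbb I(y_l=k)$ for light $l$ and $k\ge1$, with zeros elsewhere. The set $V$ of vectors arising from all labelings is finite and lies in the unit ball. Let $\omega(\{u\})=I[\rho_z\Pr(v=u\mid w,\tau)]$. This measure has mass $F(z,0)\le1$.

*Step 2: testing its moments.* We claim that

$$\mathrm{sd}\Big(\int\langle v,u\rangle^rd\omega\Big)\le2e^{-L/2}\qquad\text{for all }u\in V,\ r\le2Q.\tag{6}$$

Let $k_l$ be the labels of $u$. Put $Y_l^+=\mathbb I(1\le y_l\le k_l)$ and $Y_l^-=\mathbb I(1\le y_l<k_l)$. Let $Y^\pm=\sum_la_lY_l^\pm\in[0,1]$, so that $\langle v,u\rangle=Y^+-Y^-$.

Take $\theta^+,\theta^-\ge0$ with $\theta^++\theta^-\le L$. If $k_l\ge1$, the mean of $\exp(a_l[\theta^+Y_l^++\theta^-Y_l^-])$ over $y_l$ is

$$1+\frac{e^{a_l\theta^+}-1}{\beta_l}\,g_l([x_l]_{k_l})+\frac{e^{a_l(\theta^++\theta^-)}-e^{a_l\theta^+}}{\beta_l}\,g_l([x_l]_{k_l-1}).$$

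If $k_l=0$, it is $1$. The two coefficients are deterministic and nonnegative, and their sum is at most $2a_lL/\beta_l\le1$. So this mean is a convex combination of the values of $1+g_l$ at $0$, $[x_l]_{k_l}$ and $[x_l]_{k_l-1}$. Multiplying over $l$ shows that $\int\exp(\theta^+Y^++\theta^-Y^-)\,d\omega$ is a fixed convex combination of values of $F$ on $X$. By (5), its standard deviation is at most $e^{-L}$.

For $\zeta\in[0,1]$, let $Y_\zeta=(Y^++\zeta Y^-)/2\in[0,1]$. Set $\theta_0=L/2100$ and $R=\lfloor L/5\rfloor$. For $0\le\theta\le\theta_0$,

$$\sum_{r>R}\frac{\theta^r}{r!}\le e^{-6(R+1)}\exp(e^6\theta)\le e^{-L}.$$

Hence the polynomial $\sum_{r\le R}\frac{\theta^r}{r!}\int Y_\zeta^r\,d\omega$ has standard deviation at most $2e^{-L}$ for all $\theta\in[0,\theta_0]$. For $r\le2Q\le\theta_0$ we have $r\le R$ and $r!\le\theta_0^r$. Lemma 5.5, in the variable $\theta/\theta_0$, gives

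$$\mathrm{sd}\Big(\int Y_\zeta^r\,d\omega\Big)\le2(4e)^Re^{-L}.$$

Apply Lemma 5.5 again, now in the variable $\zeta$, and evaluate at $\zeta=-1$, where $Y_{-1}=\langle v,u\rangle/2$. The left side of (6) is at most $2(8e)^r(4e)^Re^{-L}$. Since $\ln(8e)/2100+\ln(4e)/5<1/2$, this proves (6).

Lemma 5.6 with $d=nJ\le e^{L/4}$ now gives $\mathbb E\|M_m^\circ\|^2\le\Lambda^2$ for all $m\le Q$.

*Step 3: summing.* Split $j=(j',j'')$ into its heavy and light parts, with support sizes $q'$ and $q''$. Let $F_{z,j''}=I[\rho_z\prod_{l\in S(j'')}\Delta_{l,j_l}]$. The quantity

$$\frac{F_{z,j''}}{(2\kappa L)^{q''}\sqrt{A_{j''}}}$$

appears in $q''!$ entries of $M_{q''}$, and distinct $j''$ occupy distinct entries. Expanding the heavy increments writes $F_j(x)$ as a signed sum of $2^{q'}$ terms $F_{z,j''}$. The signs and the points $z$ depend only on $x$ and $j'$. Apply the triangle inequality for each fixed $x$, then square and average over $x=x'$. For fixed $j'$ and $q''$ we obtain

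$$\sum_{j'':\,q(j'')=q''}\frac{\sigma_{(j',j'')}^2}{A_{j''}}\le\frac{4^{q'}(2\kappa L)^{2q''}\Lambda^2}{q''!}.$$

Over the same range, $\sum_{j''}A_{j''}2^{-|j''|/2}\le4^{q''}/q''!$. Cauchy–Schwarz gives

$$\sum_{j''}2^{-|j''|/4}\sigma_{(j',j'')}\le2^{q'}\frac{(4\kappa L)^{q''}}{q''!}\Lambda.$$

Since $\sum_{k\ge1}2^{-k/4}<6$, the sum of $2^{-|j'|/4}$ over heavy parts with support size $q'$ is at most $(6\kappa L)^{q'}/q'!$. The total is thus at most

$$\sum_{q'+q''=q}\frac{(12\kappa L)^{q'}(4\kappa L)^{q''}}{q'!\,q''!}\Lambda=\frac{(16\kappa L)^q}{q!}\Lambda.\qquad\square$$

It remains to let the strategy depend on the population.

PROOF OF THEOREM 5.4. Let $\hat x$, a function of $\nu$, maximize $|F^\circ|$ over $X$. Apply Lemma 5.8 with $x'$ an independent copy of $\hat x$.

The function $F_j$ depends only on $([x_l]_{j_l})_l$. It is therefore constant on each cell of a partition of $X$ into at most $2^{|j|}$ cells $C$. Two applications of Cauchy–Schwarz give

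$$\mathbb E|F_j^\circ(\hat x)|\le\sum_C\sqrt{\Pr[\hat x\in C]}\;\mathrm{sd}(F_j(C))\le2^{|j|/2}\sigma_j.$$

Write $b_j=q(j)!\,\kappa^{q(j)}A_j$. Lemma 5.7 gives $\sigma_j\le2^{-|j|}b_j$, so

$$2^{|j|/2}\sigma_j\le(2^{-|j|/4}b_j)^{3/4}\,(2^{-|j|/4}\sigma_j)^{1/4}.$$

We have $\sum_{q(j)=q}2^{-|j|/4}b_j\le(6\kappa)^q$ and $L^q/q!\le48^qe^{L/48}$. By Hölder's inequality and Lemma 5.8, for $q\le Q$,

$$\sum_{q(j)=q}\mathbb E|F_j^\circ(\hat x)|\le(6\kappa)^{3q/4}\big((768\kappa)^qe^{L/48}\Lambda\big)^{1/4}\le(21\kappa)^q\big(2\sqrt{Q+1}\big)^{1/4}e^{-L/192}.$$

The sum over $q\le Q$ is at most $2(23\kappa)^Qe^{-L/192}$. Since $23\kappa\le\kappa^6$, this is at most $2e^{-L/240}$.

Put $\epsilon_0=e^{-\varphi L/14000}$. The terms with $q(j)\le Q$ contribute at most $2\epsilon_0^2$. By Lemma 5.7, so do the remaining terms. The truncation error in (5) is at most $\epsilon_0^2$. Hence

$$\mathbb E\max_{x\in X}|\pi_\nu(i\mid\xi,x)^\circ|\le5\kappa a_i\epsilon_0^2.\tag{7}$$

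Finally we let $\xi$ vary. Choose $k$ with $1/\epsilon_0\le2^k<2/\epsilon_0$. By (S1) and (S2), replacing $\xi$ with $[\xi]_k$ lowers $\pi_\nu(i\mid\xi,x)$ by an amount in $[0,\kappa a_i\epsilon_0]$. Summing (7) over the at most $2^k$ rounded values gives

$$\mathbb E\max_{p\in\mathcal E}|\pi_\nu(i\mid p)^\circ|\le11\kappa a_i\epsilon_0.$$

Summing over $i$ completes the proof. □

### 5.5. Putting It All Together

PROOF OF THEOREM 5.1. Regret never exceeds $2T$. We may therefore assume that $T\ge n^{13}$ and that $T$ exceeds a large absolute constant, so that $nJ\le T^{1/12}$.

Replace $a$ by its average with the uniform distribution, and $\kappa$ by $2\kappa$. All attackers remain smooth, and $\varphi$ shrinks by a factor of at most $2$. Apply Theorem 5.4 with $L=\frac13\ln T$, and then Lemma 5.3. In terms of the original parameters,

$$R_T\le22\kappa T^{1-\varphi/84000}+64n^3JT^{2/3}+6\kappa.$$

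The middle term is at most $64T^{11/12}$. Thus $R_T=O(\kappa T^{1-\gamma})$ in this range. □

In our examples the reference distribution is uniform. Targets may also differ enormously in attractiveness, in a way the defender does not know, provided the attackers roughly agree with one another.

**COROLLARY 5.9.** *If every attacker also satisfies $w_l(0)\ge a_l/\kappa$ for all $l$, then $a$ need not be known. Theorem 5.1 then holds with $2\kappa^4$ in place of $\kappa$.*

PROOF. Again assume that $T\ge n^{13}$ is large. Every attacker satisfies $a_l/\kappa^2\le\pi_\alpha(l\mid0)\le\kappa a_l$. Play the zero vector and watch each target $l$ for $\lceil n^2\ln(2nT)\rceil$ rounds, recording its frequency of attack $f_l$. By the Azuma–Hoeffding inequality, with probability at least $1-1/T$,

$$a_l/\kappa^2\le f_l+1/n\le\kappa a_l+2/n\qquad\text{for all }l.$$

The distribution $\hat a$ proportional to $f+1/n$ then satisfies $a\le2\kappa^3\hat a$. So all attackers are $(2\kappa^4,s)$-smooth with respect to $\hat a$. Apply Theorem 5.1 to the remaining rounds. The initial rounds and the failure event cost $O(n^3\log(nT))=O(\sqrt T)$. □

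## 6. LOWER BOUND

With finitely many known types, regret grows as $\tilde O(\sqrt T)$ under both full and partial information. Could the same be true here, at a polynomial cost in $n$? We show that it cannot, even against an oblivious adversary.

**THEOREM 6.1.** *Let $\kappa\ge16$, $0<s\le1$ and $T\ge2$. There is a game with $n=O(\kappa\log T)$ targets in which every algorithm using partial information has regret*

$$R_T\ge\left(\frac s{54}\right)^2T^{1-6\ln(54/s)/\ln\kappa}-3\sqrt n$$

*against some fixed sequence of attackers. These attackers have weights of the form $e^{c_l-b_lx}$ and are $(\kappa,s)$-smooth with respect to the uniform distribution.*

PROOF. Let $h$ be the largest power of two with $2h\le\kappa$. Then $h\ge8$ and $(h-1)^2\ge4h>\kappa$. Let $d=\max\{2,\lceil6\ln T/\ln\kappa\rceil\}$, so that $(h-1)^d\ge T^3$.

There are $d$ groups of $h$ ordinary targets, and two special targets named $+1$ and $-1$. Thus $n=dh+2$. The defender has $dh/2$ resources, each able to cover any one target. An attack on a special target pays her its name, and any other attack pays $0$.

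An attacker is indexed by $\theta\in[h]^d$ and $\sigma\in\{\pm1\}$. He gives weight $h(1+s)^{1-x}$ to target $\theta_k$ of group $k$, where $x$ is its coverage. He gives weight $1+h$ to the special target $\sigma$, and weight $1$ to every other target. His total weight $Z_\theta(p)$ does not depend on $\sigma$. With all targets fully covered it equals $Z_0=2dh-d+h+2$. We have

$$n\le Z_0\le(2d+1)h\qquad\text{and}\qquad Z_\theta(p)\le4n.$$

Dividing the weights by $Z_0$ verifies (S1)–(S3). The defender's payoff against this attacker is $\sigma h/Z_\theta(p)$.

Take the $h-1$ nonconstant rows of the Sylvester–Hadamard matrix of order $h$. Choosing a row $\chi_k$ for each group defines $\chi(\theta)=\prod_k\chi_k(\theta_k)$. These $(h-1)^d$ functions are orthonormal under uniform $\theta$.

In environment $\chi$, attackers are independent, with $\theta$ uniform and $\sigma=\chi(\theta)$. The payoff of $p$ is $V_\chi(p)=\mathbb E_\theta[\chi(\theta)h/Z_\theta(p)]$. For uniformly random $\chi$, Bessel's inequality gives

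$$\mathbb E_\chi V_\chi(p)^2\le T^{-3}\qquad\text{for every }p.\tag{8}$$

Each environment has a good commitment. Let $p_\chi$ fully cover the half of each group $k$ on which $\chi_k=1$, and nothing else. Then $Z_\theta(p_\chi)=Z_0+hs\,|\{k:\chi_k(\theta_k)=-1\}|$, so

$$V_\chi(p_\chi)=\int_0^\infty e^{-\tau Z_0/h}\left(\frac{1-e^{-\tau s}}2\right)^dd\tau=\frac{(s/2)^d\,d!}{\prod_{k=0}^d(Z_0/h+ks)}\ge\frac{(s/2)^d}{(3d+1)\binom{3d}d}\ge\left(\frac s{54}\right)^d.$$

The last step uses $3d+1\le4^d$ and $\binom{3d}d\le(27/4)^d$.

To see that the defender cannot find it, compare with the null environment, in which $\sigma$ is uniform and independent of $\theta$. The two attack distributions differ only at the special targets, by $\pm V_\chi(p)/2$. Every target has probability at least $1/(4n)$. Bounding Kullback–Leibler divergence by chi-squared divergence, one round at $p$ contributes at most $2nV_\chi(p)^2$.

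By the chain rule and (8), the divergence from the null transcript to the transcript in environment $\chi$ averages at most $2n/T^2$ over $\chi$. By Pinsker's inequality, their total variation distance averages at most $\sqrt n/T$.

Under the null environment, (8) bounds the average expectation of $\sum_tV_\chi(p_t)$ by $1$. This sum lies in $[-T,T]$. So the defender's expected payoff in environment $\chi$ averages at most $1+2\sqrt n\le3\sqrt n$. Some environment, and hence some fixed sequence, forces regret at least $(s/54)^dT-3\sqrt n$. The theorem follows from $d\le2+6\ln T/\ln\kappa$. □

Let $\gamma^*(\kappa,s)$ be the supremum of those $\gamma\in[0,1]$ for which, for some $C$, regret $Cn^CT^{1-\gamma}$ is achievable with partial information in all games and for all $T$.

**COROLLARY 6.2.** *For all $\kappa\ge2$ and $0<s\le1$, we have $10^{-5}\varphi\le\gamma^*\le60\varphi$.*

PROOF. The first inequality is Theorem 5.1. The second is trivial if $\varphi\ge1/60$, which includes the case $\kappa<16$. Otherwise apply Theorem 6.1, using $\ln(54/s)\le10\ln(1+1/(2s))$ and the fact that $n^C$ is polylogarithmic in $T$ there. □

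The class of attackers grows with $s$, so $\gamma^*=\Theta(1/\log\kappa)$ for every fixed $s$. The attackers of Theorem 6.1 also belong to the subjective utility model, with $\lambda=\frac12\ln\kappa$ and $B=\ln(1+s)$. In that model, for every fixed $B>0$, the optimal exponent of $T$ is therefore $1-\Theta(1/\lambda)$ as $\lambda$ grows.

## 7. DISCUSSION

**Strong deterrence.** Our bounds do not match when $s$ is large. For quantal response with unrestricted payoffs and resources, they place the optimal $\gamma$ between $\Omega(e^{-4\lambda})$ and $O(1/\lambda)$. A polynomial rate exists for each $\lambda$, and no single exponent below $1$ works for all $\lambda$. The correct rate of decay remains open.

**Computational complexity.** Algorithm 1 solves a convex feasibility problem of exponential size, and the constant in our exponent is far from practical. The theorem shows that polynomially many observations suffice. We do not know whether they can be processed efficiently, even given a solver for the offline game.

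**Other forms of surveillance.** We allow each attacker his own unknown number of inspections, but inspections of different targets must be independent. An attacker who observes entire deployments also responds to correlations between targets. Coverage vectors then no longer describe the defender's options, and our analysis does not cover that case.
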